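\documentclass[10pt, a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Tpred}{\widehat{T}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\bopt}{B}
\DeclareMathOperator{\optval}{opt}

\title{Short Proofs of Consistency-Robustness Trade-Offs for Learning-Augmented Multi-Option Ski Rental}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{learning-augmented multi-option ski rental problem}, an algorithm covers a season of unknown length with rentals of various periods and prices, guided by an unreliable prediction of that length. Shin, Lee, and An gave a two-parameter family of randomized algorithms for this problem, together with a lower bound on the trade-off between consistency and robustness. Their robustness analysis has five cases and five calculus lemmas. Their lower bound uses a reduction from an auxiliary problem and linear programming duality.

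We give short, self-contained proofs of both results at full strength. For the algorithm, both guarantees come from one integral, and robustness follows from the inequality $u\le e^{u-1}$. For the lower bound, we add up the costs of a single run over a family of season lengths and obtain telescoping sums.
\end{abstract}

\section{Introduction}\label{sec:intro}
The \emph{learning-augmented multi-option ski rental problem} asks us to keep a skier equipped until a resort closes. Skis are rented from a menu of options, each with its own period and price. The closing day is revealed only when it comes, but we receive a prediction of it at the outset. An algorithm is judged by two ratios between its cost and the optimum~\cite{lv,kps}: its \emph{consistency}, which assumes that the prediction is correct, and its \emph{robustness}, which assumes nothing.

Without a prediction, the optimal competitive ratio is $4$ for deterministic algorithms~\cite{zpx,agkp} and $e$ for randomized ones~\cite{slla}. With a prediction, trade-offs were obtained by Anand, Ge, Kumar, and Panigrahi~\cite{agkp} and by Shin, Lee, Lee, and An~\cite{slla}. Shin, Lee, and An~\cite{sla} then found an optimal deterministic algorithm, an improved randomized algorithm, and the first nontrivial randomized lower bound on the trade-off. Their deterministic analysis is just a geometric sum, but the two randomized results take much more work.

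This paper simplifies the proofs of those two results.
\begin{itemize}
\item Our main contribution is a short proof of the randomized trade-off \cite[Theorem~3]{sla}. The original proof distinguishes five ranges of the optimal cost, splits several of them further, and bounds the resulting expressions using five calculus lemmas. We instead observe that the algorithm's expected cumulative budget lies below a single exponential function, which handles every season length at once. The proof also relaxes the hypothesis $\delta\ge e$ on the growth parameter to $\delta>1$.
\item We prove the lower bound \cite[Theorem~5]{sla}, that consistency $1+\lambda$ forces robustness at least $\max\{(1+\lambda)^2/(2\lambda),e\}$, directly on a ski rental instance. The original proof constructs a dual solution to a linear program for the \emph{button problem}, and imports both a reduction and the bound $e$ from~\cite{slla}. Ours needs no linear program and no outside result.
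\end{itemize}

The algorithm is analyzed in Section~\ref{sec:rand}, and the lower bound is proved in Section~\ref{sec:lb}.

\paragraph*{Related Work}
The problem is closely tied to \emph{online bidding}, where a randomly shifted geometric sequence attains the optimal ratio $e$; see Chrobak, Kenyon, Noga, and Young~\cite{ckny}. Angelopoulos and Simon~\cite{as} studied randomized bidding with a prediction. The work closest to ours, besides~\cite{sla}, is that of Degryse, Zaakour, D\"urr, and Angelopoulos~\cite{dzda}. They describe a strategy by a \emph{bidding function} evaluated on a randomly shifted grid, and express its expected cost as an integral. We use this viewpoint, and inequality~\eqref{eq:cost} below is the elementary direction of their cost formula.

Degryse et al.\ obtain sharper bounds for bidding than those of~\cite{sla}, which are tight for robustness at least $2/\ln 2$. They report a similar, independent result of Lee, Lee, Lee, Shin, and Yun~\cite{lllsy}. The upper bound in~\cite{dzda} solves a delay differential equation by an infinite sequence of polynomials, and the lower bound combines a representation theorem with linear programming duality. We neither use nor recover these sharper bounds.

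The algorithm we analyze is, up to small changes, that of~\cite{sla}; the new step is Lemma~\ref{lem:exp}. In the lower bound, the prices $1,\ldots,J$ and the inequality behind the first telescoping sum are taken from the dual solution in~\cite{sla}. The use of rapidly growing rental periods follows the reduction in~\cite{slla}. The second telescoping sum is a discrete form of the argument in \cite[Theorem~11]{as}, which is credited there to Gal.

\section{Preliminaries}
An instance consists of finitely many options and a prediction $\Tpred\in\mathbb{Z}_{>0}$. Option $i$ costs $c_i\in\mathbb{Q}_{>0}$ and provides skis for $d_i\in\mathbb{Z}_{>0}\cup\{\infty\}$ days. The season lasts $T\ge1$ days, where $T$ is fixed in advance but hidden from the algorithm. On each day of the season on which it has no skis, the algorithm must rent an option.

Let $\optval(T)$ be the least cost of a sequence of options covering at least $T$ days. An algorithm is \emph{$\chi$-consistent} if its expected cost is at most $\chi\optval(T)$ whenever $T=\Tpred$. It is \emph{$\rho$-robust} if its expected cost is always at most $\rho\optval(T)$.

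For a \emph{budget} $v>0$, let $\bopt(v)$ be a sequence of options of total cost at most $v$ that covers as many days as possible. Thus $\bopt(v)$ is empty if $v<\min_i c_i$, and it covers at least $T$ days if $v\ge\optval(T)$. We describe an algorithm as building a list of options by \emph{appending} such sequences. It rents the next option on the list whenever it needs skis, and pays nothing for options it never reaches.

\section{Randomized Algorithm}\label{sec:rand}
In this section we prove the following theorem, which for $\delta\ge e$ is \cite[Theorem~3]{sla}.

\begin{theorem}\label{thm:main}
For every $\delta>1$ and $s\ge0$, the multi-option ski rental problem admits a randomized algorithm that is $\chi(\delta,s)$-consistent and $\rho(\delta,s)$-robust, where
\[
\chi(\delta, s) := \begin{cases}
1 + \frac{\delta^{-s}}{\ln \delta}, & s > 1, \\
\frac{\delta + 1}{\ln \delta} \delta^{-s} + s - \frac{1}{\ln \delta}, & 0 \leq s \leq 1,
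\end{cases}
\quad\text{and}\quad
\rho(\delta, s) := \frac{\delta}{e \ln \delta} \cdot \frac{e^{\delta^{-s}}}{\delta^{-s}}.
\]
\end{theorem}

We choose the unit of cost so that $\optval(\Tpred)=1$.

\subsection{The algorithm}
The budgets grow geometrically, except that those between $\delta^{-s}$ and $1$ are rounded up to $1$. For $x\in\mathbb{R}$, let
\[
b(x):=\begin{cases}1,&-s\le x\le0,\\ \delta^x,&\text{otherwise.}\end{cases}
\]
Note that $b$ is nondecreasing and that $b(x)\ge\delta^x$ for all $x$.

The algorithm samples $U$ uniformly from $[0,1)$ and appends $\bopt(b(x))$ for each $x\in U+\mathbb{Z}$, in increasing order. This is well defined: it can start at the first such $x$ with $b(x)\ge\min_i c_i$, as all earlier sequences are empty.

When $s>1$, the budget $1$ may be used several times. The three-phase algorithm of~\cite{sla} skips these repetitions, but the theorem does not require it.

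\subsection{Analysis}
Let $F(y):=\int_{-\infty}^y b(x)\,dx$, and let $t$ be any real number with $b(t)\ge\optval(T)$. The grid $U+\mathbb{Z}$ has exactly one point $X$ in $[t,t+1)$, and $X$ is uniform on this interval. Since $b(X)\ge\optval(T)$, the sequence $\bopt(b(X))$ alone covers the season, and nothing appended after it is paid for. Hence
\begin{equation}\label{eq:cost}
\E[\text{cost}]\le\sum_{i=0}^\infty\E[b(X-i)]=\sum_{i=0}^\infty\int_{t-i}^{t+1-i}b(x)\,dx=F(t+1).
\end{equation}

\paragraph*{Consistency}
If $T=\Tpred$, then $b(-s)=1=\optval(T)$, so we may take $t=-s$ in~\eqref{eq:cost}. The expected cost is at most
\[
F(1-s)=\frac{\delta^{-s}}{\ln\delta}+\int_{-s}^{1-s}b(x)\,dx.
\]
The last integral equals $1$ if $s>1$, and $s+\frac{\delta^{1-s}-1}{\ln\delta}$ otherwise. Thus $F(1-s)=\chi(\delta,s)$.

\paragraph*{Robustness}
Let $z:=\delta^{-s}$ and $K:=e^{z-1}/z$. Without the rounding, $F(y)$ would equal $\delta^y/\ln\delta$. The next lemma says that rounding increases it by a factor of at most $K$.

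\begin{lemma}\label{lem:exp}
For every $y\in\mathbb{R}$, we have $F(y)\le K\delta^y/\ln\delta$.
\end{lemma}
\begin{proof}
For $y\in[-s,0]$, the inequality $u\le e^{u-1}$ gives
\[
F(y)\ln\delta=z+(y+s)\ln\delta\le e^{z-1}\delta^{y+s}=K\delta^y.
\]
The same inequality gives $K\ge1$, so $b(x)=\delta^x\le K\delta^x$ outside $[-s,0]$. Integrating this over $(-\infty,y]$ proves the lemma for $y<-s$. Integrating it over $(0,y]$ and adding the bound on $F(0)$ proves the lemma for $y>0$.
\end{proof}

Now let $T$ be arbitrary and write $\optval(T)=\delta^t$. Since $b(t)\ge\delta^t$, inequality~\eqref{eq:cost} and Lemma~\ref{lem:exp} yield
\[
\E[\text{cost}]\le F(t+1)\le\frac{K\delta}{\ln\delta}\,\delta^t=\rho(\delta,s)\optval(T).
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\begin{remark}
Fixing $U=0$, $s=0$, and $\delta=1/\lambda$ for $\lambda\in(0,1/2]$ gives the deterministic result \cite[Theorem~1]{sla}, with the same proof as there. If $\optval(T)=\delta^t$, the cost is at most $\sum_{i\le\lceil t\rceil}\delta^i=\delta^{\lceil t\rceil}/(1-\lambda)$. Taking $t=0$ gives consistency $\frac1{1-\lambda}$, and $\lceil t\rceil\le t+1$ gives robustness $\frac1{\lambda(1-\lambda)}$.
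\end{remark}

\subsection{Choice of Parameters}
For completeness, we recall the parameters used in \cite[Theorem~4]{sla}. Given $\lambda\in(0,1)$, choose $\delta$ and $s$ so that $z=\frac{2\lambda}{1+\lambda}$ and $\ln\delta=2-z=\frac2{1+\lambda}$. Then $s>1$ exactly when $ze^{-z}<e^{-2}$, that is, when $\lambda$ is below a threshold $\lambda^\star\approx0.0861$. In this range, Theorem~\ref{thm:main} gives
\[
\chi(\delta,s)=1+\frac z{\ln\delta}=1+\lambda
\quad\text{and}\quad
\rho(\delta,s)=\frac{e}{z\ln\delta}=\frac{e(1+\lambda)^2}{4\lambda}.
\]
This robustness is within a factor of $e/2$ of the lower bound that we prove next.

\section{Lower Bound for Randomized Algorithms}\label{sec:lb}
The following theorem is \cite[Theorem~5]{sla}, stated without the arbitrarily small additive loss used there.

\begin{theorem}\label{thm:lb}
Let $\lambda\in(0,1)$. If a randomized algorithm is $(1+\lambda)$-consistent and $\rho$-robust, then $\rho\ge\max\bigl\{\frac{(1+\lambda)^2}{2\lambda},e\bigr\}$.
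\end{theorem}

Fix such an algorithm and an integer $J\ge2$, and let $\chi:=1+\lambda$. Consider the instance with options $j=1,\ldots,J$, where option $j$ costs $j$ and lasts $T_j:=J^{2j}$ days. The prediction is $\Tpred:=T_J$.

Run the algorithm for $T_J$ days, and let $C_j$ be the amount it pays during the first $T_j$ days. Since the algorithm is online, $C_j$ is also its cost when $T=T_j$. As $\optval(T_j)\le j$ and $C_j\le C_J$, we have
\begin{equation}\label{eq:guarantee}
\E[C_j]\le\min\{\rho j,\chi J\}\qquad\text{for } j=1,\ldots,J.
\end{equation}
We compare this with two inequalities that involve no probability.

\begin{lemma}\label{lem:sums}
Every run of the algorithm satisfies
\[
\sum_{j=1}^J C_j\ge J^2
\qquad\text{and}\qquad
\frac{C_J}{J}+\sum_{j=2}^J\frac{C_j}{j(j-1)}\ge e\ln J.
\]
\end{lemma}
\begin{proof}
Recall that $u\ge e\ln u$ for all $u>0$. If $C_J\ge J^2$, both claims are therefore immediate. Otherwise the run makes fewer than $J^2$ rentals, so its rentals of options cheaper than $j$ cover fewer than $J^2\cdot J^{2(j-1)}=T_j$ days in total. Hence, for each $j$, it rents an option of cost at least $j$ by day $T_j$.

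Let $a_1<\cdots<a_n=J$ be the costs of those rentals that are more expensive than all earlier ones, and let $a_0:=0$. The $i$-th of these is the first rental of cost at least $a_{i-1}+1$, so it is made by day $T_{a_{i-1}+1}$. Therefore
\begin{equation}\label{eq:records}
C_j\ge\sum_{i:\,a_{i-1}<j}a_i.
\end{equation}
Summing over $j$ and using $a_i\le J$, we obtain
\[
\sum_{j=1}^J C_j\ge\sum_{i=1}^n a_i(J-a_{i-1})\ge\sum_{i=1}^n J(a_i-a_{i-1})=J^2.
\]
For the second claim, note that $\frac1J+\sum_{j=a+1}^J\frac1{j(j-1)}=\frac1a$ for $1\le a<J$. So~\eqref{eq:records} gives
\[
\frac{C_J}{J}+\sum_{j=2}^J\frac{C_j}{j(j-1)}
\ge a_1+\sum_{i=2}^n\frac{a_i}{a_{i-1}}
\ge e\ln a_1+\sum_{i=2}^n e\ln\frac{a_i}{a_{i-1}}=e\ln J.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Take expectations in Lemma~\ref{lem:sums} and apply~\eqref{eq:guarantee}. The second inequality gives
\[
e\ln J\le\rho\Bigl(1+\sum_{j=2}^J\frac1{j-1}\Bigr)\le\rho(2+\ln J).
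\]
Letting $J\to\infty$ shows that $\rho\ge e$, and in particular $\rho>\chi$. The first inequality gives $1\le\frac1J\sum_{j=1}^J\min\{\rho j/J,\chi\}$. The right-hand side is a Riemann sum, so letting $J\to\infty$ yields
\[
1\le\int_0^1\min\{\rho u,\chi\}\,du=\chi-\frac{\chi^2}{2\rho}.
\]
Since $\chi=1+\lambda$, this rearranges to $\rho\ge(1+\lambda)^2/(2\lambda)$.
\end{proof}

\end{document}
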